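# Information Aging through Queues beyond First-Order Markov Sources: Undecidability and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Cyr showed that a threshold policy maximizes the time-average mutual information between a Markov source and the samples delivered through a FIFO queue. We ask how far this extends to finite-alphabet Markov sources of higher order, when each packet carries one source value and the sampling times do not depend on the source values. If the service time is a constant $d\ge3$, no algorithm can tell whether the optimum for a second-order source is at most $\epsilon$ or at least $1/\epsilon$ bits. For $d=2$, the same holds for third-order sources. If the service time has positive finite variance, the optimum for a source of order $k$ and marginal entropy $H$ is within $O(kH/\sqrt L)$ of the optimum over $L$ slots. Exact optimization can still fail: for every service distribution on $\{2,3,\ldots\}$ with rational mean and probabilities, it is undecidable whether one particular threshold policy is optimal for a given second-order source.

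## I. Introduction

A receiver that tracks a remote source needs samples that describe its present value. The age of information [3] records only how old the newest delivered sample is. Sun and Cyr [1] proposed to use the mutual information $I(X_n;\boldsymbol W_n)$ between the current value $X_n$ and all delivered samples $\boldsymbol W_n$. For first-order Markov sources and i.i.d. service times, they found an optimal sampler of the form

$$S_{i+1}=\max\{D_i,\ S_i+T\},\tag{1}$$

where $S_i$ and $D_i$ are the sampling and delivery times and $T$ is obtained by bisection. No sample ever waits in the queue. Other sources were left for future work.

The smallest step beyond [1] is a Markov source of order two. Older samples then remain useful, and their spacing matters. We prove the following results.

- **Constant service times.** The optimal freshness cannot be approximated within any fixed additive error or factor (Theorem 1). Order two suffices when service takes at least three slots, and order three suffices when it takes two. For these sources, every policy that avoids queueing has zero freshness.
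- **Random service times.** Any positive finite variance makes the problem approximable by a finite-horizon problem, with no mixing assumption on the source (Theorem 2). For a fixed, efficiently computable service distribution and fixed accuracy, the running time is quasi-polynomial.
- **Exact optimality.** For every service distribution on $\{2,3,\ldots\}$ with rational mean and probabilities, the optimality of a particular policy (1) is undecidable for second-order sources (Theorem 3).

### A. Relationship with Previous Work

- The journal version [2] of [1] notes that freshness remains a function of the age for order $k$ if each packet holds $k$ consecutive values. We keep the single-value packets of [1].
- Shisher, Sun, and Hou [4] found an optimal index-based threshold policy for non-Markov data. Their receiver uses only the latest delivered feature. Mutual information with several past observations was analyzed for hidden Markov models in [5].
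- The closest undecidability result we know is due to Grigore and Kiefer [6]. It concerns an exact threshold on the expected number of observations needed to monitor a hidden Markov chain, and involves no queue or freshness objective.
- Like [6], we reduce from probabilistic automata. We use the gap theorem of Condon and Lipton [7]. Gap theorems of this kind have been applied to planning [8] and channel capacity [10], where the inputs drive the automaton. Our sampler cannot affect the source, so we encode the automaton in what the receiver knows. The encoding adapts Yao's garbling [11], which was used for automata in [12].
- Theorem 2 uses a random walk coupling in the style of Ornstein (see [13]).

## II. System Model

The source $X_n$ is a stationary Markov chain of order $k$ on a finite alphabet $\mathcal X$. We write $H=H(X_0)$ and measure information in bits. As an input to an algorithm, the source is the full table of the probabilities of $(X_0,\ldots,X_k)$, which are then assumed rational.

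Samples are taken at integer times $0\le S_1<S_2<\cdots$ and enter an initially empty FIFO queue. Sample $i$ starts service at $B_i$ and is delivered at $D_i$, where

$$B_i=\max\{S_i,D_{i-1}\},\qquad D_i=B_i+Y_i,\qquad D_0=0 .$$

The service times $Y_i$ are i.i.d. positive integers with finite mean $\mu$, independent of the source. Sample $i$ is *queued* if $B_i>S_i$.

A policy decides whether to sample at time $n$ using the delivery times up to $n$ and private randomness. It does not see the source values, an assumption made explicit in [2]. We do not impose the regeneration condition of [1]. Our upper bounds do not need it, and the policies giving our lower bounds are regenerative.

## III. Freshness of Information for Sources with Memory

Let $A_n=\{S_i:D_i\le n\}$, and let $\boldsymbol W_n$ consist of the delivered values and their time stamps. For a fixed set $A$, write $\iota(n,A)=I(X_n;X_A)$. The timing is independent of the source, so

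$$I(X_n;\boldsymbol W_n)=\mathbb E[\iota(n,A_n)].$$

The function $\iota$ lies in $[0,H]$, is non-decreasing in $A$, and is additive over independent components of the source.

### A. Constructing Sources of Low Order

Let $(\Sigma_n)_{n\in\mathbb Z}$ be a Markov chain, possibly time-inhomogeneous, whose states are binary strings of a common length. Let $U_n$ be a function of $n$ and $\Sigma_n$. For $k\ge2$, take independent uniform strings $R_n^1,\ldots,R_n^{k-1}$ and define the *masked process*

$$\hat U_n=\big(U_n,\ R_n^1,\ldots,R_n^{k-1},\ \Sigma_n\oplus R_{n-1}^1\oplus\cdots\oplus R_{n-k+1}^{k-1}\big).$$

For a set $A$, let $A^\circ=\{m:\{m-k+1,\ldots,m\}\subset A\}$.

**Lemma 1.** *The process $\hat U$ is Markov of order $k$. For every finite $A\subset(-\infty,n-2]$,*

$$I(\hat U_n;\hat U_A)=I(U_n;U_A,\Sigma_{A^\circ}).$$

*Proof.* The symbols $\hat U_{n-k+1},\ldots,\hat U_n$ determine $\Sigma_n$ and all earlier pads that will be used again. This gives the Markov property.

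The last entry of $\hat U_m$ and the $k-1$ pads in it form $k$ shares of $\Sigma_m$, one in each of the slots $m-k+1,\ldots,m$. Given the process $\Sigma$, these families are independent for different $m$, and any $k-1$ shares in a family are jointly uniform. A complete family is equivalent to $\Sigma_m$ together with its pads.

Since $n-1\notin A$, the families that are complete within $A\cup\{n\}$ are those with $m\in A^\circ$. Hence $\hat U_n$ and $\hat U_A$ are equivalent to $U_n$ and $(U_A,\Sigma_{A^\circ})$, each accompanied by its own independent noise. ∎

Two examples will be used later. Let $d\ge2$, let $\zeta_n,\zeta_n',\zeta_n''$ be independent fair bits, and let $A\subset(-\infty,n-d]$.

*1) A source that rewards prompt delivery.* If $U_n^{(1)}=(\zeta_n,\zeta_{n-d})$, then

$$I(U_n^{(1)};U_A^{(1)})=\mathbf 1\{n-d\in A\}.$$

*2) A source that rewards a given spacing.* If $U_n^{(2)}=(\zeta_n',\zeta_n'',\zeta_{n-d}'\oplus\zeta_{n-2d-1}'')$, then

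$$I(U_n^{(2)};U_A^{(2)})=\mathbf 1\{n-d\in A,\ n-2d-1\in A\}.$$

In both examples, we take $\Sigma_n$ to be the underlying bits with times in $[n-2d-1,n]$.

## IV. Limits of Online Sampling for Information Freshness

### A. Problem Formulation

The problem posed in [1] is

$$\bar I_{\rm opt}=\sup_\pi\bar I(\pi),\qquad \bar I(\pi)=\liminf_{N\to\infty}\frac1N\sum_{n=1}^NI(X_n;\boldsymbol W_n).$$

We also use the finite-horizon value

$$V_L=\max_\pi\frac1L\sum_{n=0}^{L-1}I(X_n;\boldsymbol W_n).$$

### B. Main Results

**Theorem 1.** *Let $Y_i\equiv d\ge2$. Put $k=2$ if $d\ge3$ and $k=3$ if $d=2$, and fix $\epsilon\in(0,1)$. No algorithm can decide, for a source of order $k$ promised to satisfy one of the two, whether*

$$\bar I_{\rm opt}\le\epsilon\qquad\text{or}\qquad\bar I_{\rm opt}\ge1/\epsilon .$$

*This holds even for sources with the following two properties: $(X_m)_{m\le n}$ is independent of $(X_m)_{m\ge n+2d}$, and $\bar I(\pi)=0$ for every policy that never queues a sample.*

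*Proof.* See Section V. ∎

**Theorem 2.** *Suppose that $0<\sigma^2=\operatorname{Var}(Y_i)<\infty$. Put $\nu=\mathbb E[(Y_1-Y_2)^+]$ and $C=3(\mu+\sigma+\mu^2\sigma/\nu)$. For every source of order $k$ and every $L\ge1$, the restart policy $\pi_L$ of Section VI-B satisfies*

$$|\bar I_{\rm opt}-V_L|\le\frac{CkH}{\sqrt L},\qquad \bar I_{\rm opt}-\bar I(\pi_L)\le\frac{CkH}{\sqrt L}.$$

*If, in addition, $\Pr[Y_i=y]$ is rational and computable in time polynomial in $y$, then $\bar I_{\rm opt}$ can be computed within $\epsilon\in(0,1)$ in time $2^{O(\epsilon^{-2}\log^3s)}$. Here $s$ is the size of the source table, and the service distribution is fixed.*

*Proof.* See Section VI. ∎

If $Y_i\equiv1$, sampling in every slot is optimal and $\bar I_{\rm opt}=I(X_k;X_0,\ldots,X_{k-1})$. We therefore obtain a dichotomy for finite-variance service distributions that are computable in the above sense: *the optimal freshness can be approximated for all finite-order Markov sources if and only if the service time is not a constant $d\ge2$.*

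The reason is that $k$ consecutive samples reveal everything useful about the past, at the price of a small backlog. A fully loaded deterministic server never clears this backlog. Under random service, it is absorbed by the fluctuations of the queue.

**Theorem 3.** *Suppose that the smallest possible service time is $d\ge2$, and that $\mu$, $p=\Pr[Y_i=d]$, and $p'=\Pr[Y_i=d+1]$ are rational. It is undecidable whether policy (1) with $T=d+1$ is optimal for a given second-order source. It is also undecidable whether $\bar I_{\rm opt}>\beta$, given such a source and a rational number $\beta$.*

*Proof.* See Section VII. ∎

## V. Proof of Theorem 1

### A. Probabilistic Automata

A probabilistic automaton has a finite state set $Q$, an initial state $v_{\rm in}$, a set of accepting states, and a rational stochastic matrix $M_a$ for each letter $a$. Let $P(w)$ be the probability of ending in an accepting state after reading the word $w$. Put $P^*=\sup_wP(w)$.

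**Lemma 2** ([7]; see also [8] and [9, Sections 2 and 4.3]). *Fix $\eta\in(0,1/2)$. No algorithm can decide, for an automaton promised to satisfy one of the two, whether $P^*\le\eta$ or $P^*>1-\eta$.*

We may assume that the alphabet is $\{0,1\}$, that the only accepting state $v_{\rm acc}$ is absorbing, and that $P(w)=0$ for $|w|\le1$. To arrange this, add an end letter that sends the old accepting states to a new state $v_{\rm acc}$ and the other old states to an absorbing rejecting state. Then encode the letters by binary strings of a fixed length at least two, assigning unused strings to any letter. This preserves $P^*$.

### B. Construction of the Source

Frame $t\in\mathbb Z$ consists of the slots $td,\ldots,td+d-1$. Take independent uniform key vectors $K_t\in\{0,1\}^Q$.

For odd $t$ and $a\in\{0,1\}$, let $\phi_t^a:Q\to Q$ be a random map. Its values $\phi_t^a(v)\sim M_a(v,\cdot)$ are drawn independently of each other and of everything else. For even $t$, let $\phi_t^a$ be the identity. Define the *table*

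$$U_{td+a}=\Big(\phi_t^a,\ \big(K_t(v)\oplus K_{t+1}(\phi_t^a(v))\big)_{v\in Q}\Big),\qquad a\in\{0,1\},$$

with one exception. For even $t$, slot $td+1$ instead holds the *reset symbol*

$$U_{td+1}=\big(K_t(v_{\rm acc}),\ K_{t+1}(v_{\rm in})\big).$$

All other slots are blank. For $n$ in frame $t$, put $\Sigma_n=(K_t,K_{t+1},\phi_t^0,\phi_t^1)$. This is a Markov chain. Let $\hat U$ be the masked process of order $k$. Its law has period $2d$.

To obtain a stationary source, take $2d$ independent copies of $\hat U$, delayed by $0,1,\ldots,2d-1$ slots. Let $X_n$ list their current symbols in the order of their current phases modulo $2d$. A unit time shift permutes the copies and advances one of them by a full period, so $X$ is stationary.

By Lemma 1, $X$ is Markov of order $k$. Its table is rational and computable from the automaton. Its symbols up to time $n$ and from time $n+2d$ onward depend on disjoint sets of independent variables.

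### C. What the Receiver Can Know

Each service takes $d$ slots, so $A=A_n$ satisfies

$$m+d\,|A\cap[m,\infty)|\le n\qquad\text{for all }m\in A.\tag{2}$$

This condition is invariant under a common shift of $n$ and $A$.

**Lemma 3.** *Let $A$ be a finite set satisfying (2). Then $I(\hat U_n;\hat U_A)=0$ unless there are even integers $r<t$ such that $n=td+1$ and*

$$A\cap[rd,\infty)=\{jd+a_j:r\le j<t\},$$

*where $a_r=1$, $a_j=0$ for the other even $j$, and $a_j\in\{0,1\}$ for odd $j$. In that case,*

$$I(\hat U_n;\hat U_A)=P(a_{r+1}a_{r+3}\cdots a_{t-1}).$$

*Proof.* By Lemma 1, we must evaluate $I(U_n;U_A,\Sigma_{A^\circ})$. It vanishes when $U_n$ is blank, so let $n\in\{td,td+1\}$. By (2), $A$ lies in frames before $t$.

*Step 1: The queue allows only one sample per frame.* Let $t_0-1$ be the last frame before $t$ that does not meet $A$. For $t_0\le j<t$, let $m_j$ be the first element of $A$ in frame $j$. Then

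$$m_j\ge jd,\qquad |A\cap[m_j,\infty)|\ge t-j .$$

Since $n\le td+1$ and $d\ge2$, (2) forces $|A\cap[m_j,\infty)|=t-j$ and $m_j\le jd+1$. Thus each of these frames contains exactly one sample, at an offset $a_j\in\{0,1\}$.

No $m_j$ belongs to $A^\circ$. If $d\ge3$, this is because $m_j-1\notin A$. If $d=2$, the slots $m_j-2,m_j-1,m_j$ lie in two frames that contain at most two samples in total.

The observations from frames before $t_0-1$, including all revealed states, involve only keys and maps with indices less than $t_0$. They are independent of the symbols $U_m$ in frames $t_0,\ldots,t$, so we may discard them.

*Step 2: The receiver knows at most one current key bit.* For $t_0\le j\le t$, condition on the samples from frames $t_0,\ldots,j-1$. We claim the following.

- If none of them is a reset, then $K_j$ is uniform on $\{0,1\}^Q$.
- Otherwise, $K_j$ is uniform on a set $\{K:K(v_j)=b_j\}$. Here $b_j$ is determined by the samples, and $v_j$ is the image of $v_{\rm in}$ under the maps observed since the last reset.

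The claim holds for $j=t_0$. It also holds after a reset, because $K_{j+1}$ is independent of $K_j$ and the earlier samples.

Suppose that frame $j$ shows a table $(\phi,z)$. Its likelihood given $K_{j+1}=K$ is proportional to the conditional probability that $K_j=z\oplus(K\circ\phi)$. In the first case, this is constant in $K$. In the second case, it is proportional to

$$\mathbf 1\{K(\phi(v_j))=b_j\oplus z(v_j)\}.$$

This proves the claim by induction. Averaging over $K$ also shows that $z$ is uniform given $\phi$ and the earlier samples. Hence a table is independent of the earlier samples.

*Step 3: Evaluation.* If $U_n$ is a table, the information is zero by Step 2. If $U_n$ is a reset symbol, its second bit is fresh. Its first bit is known when a reset has been sampled and $v_t=v_{\rm acc}$, and is conditionally uniform otherwise. If the last sampled reset is in frame $r$, then $\Pr[v_t=v_{\rm acc}]=P(a_{r+1}a_{r+3}\cdots a_{t-1})$. ∎

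### D. Completing the Reduction

At each time, exactly one of the $2d$ copies shows a reset symbol. Lemma 3 therefore gives $\iota(n,A_n)\le P^*$ under every policy.

Conversely, fix a word $w$. Sample slot $1$, use the offsets $w000\cdots$ in the odd frames, and use offset $0$ in all later even frames. The sample from frame $j$ is delivered at $(j+1)d+1$. Since $v_{\rm acc}$ is absorbing, the undelayed copy contributes at least $P(w)$ at time $td+1$ for every large even $t$. Hence

$$\frac{P^*}{2d}\le\bar I_{\rm opt}\le P^*.\tag{3}$$

If no sample is queued, consecutive samples are at least $d$ slots apart. The offsets in Lemma 3 are then non-decreasing, which forces $t=r+2$. Words of length one have acceptance probability zero, so $\bar I(\pi)=0$.

Finally, replace $X$ by $\lambda=\lceil4d/\epsilon\rceil$ independent copies. This multiplies every $\bar I(\pi)$ by $\lambda$. Apply Lemma 2 with $\eta=\epsilon/\lambda$. By (3), its two cases give $\bar I_{\rm opt}\le\epsilon$ and $\bar I_{\rm opt}\ge\lambda/(4d)\ge1/\epsilon$. ∎

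## VI. Proof of Theorem 2

### A. An Upper Bound for Every Policy

**Lemma 4.** *For every policy $\pi$ and every $t\ge0$,*

$$\sum_{n=t}^{t+L-1}I(X_n;\boldsymbol W_n)\le LV_L+\mu kH\Big(1+\frac{3\mu\sigma\sqrt L}{\nu}\Big).$$

*Proof.* We construct a policy that starts at time $t$ with an empty queue and no delivered samples. By stationarity, its total information over $[t,t+L)$ is at most $LV_L$.

*Step 1: The coupling.* The new policy privately simulates $\pi$ and its queue from time $0$. Tildes denote simulated quantities. It takes $k$ *initial* samples at $t,\ldots,t+k-1$. It then samples at those times in $[t+k,t+L)$ at which the simulation does. Number these *copied* samples $j=1,2,\ldots$.

Call a copied sample $j$ *late* if $B_j>\tilde B_j$. If $j$ is not late, set $\tilde Y_j=Y_j$. If it is late, set $\tilde Y_j=Y_j'$, where the $Y_j'$ are private independent service times. All other simulated service times are also drawn privately.

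This rule is causal. Lateness is known at time $\tilde B_j$, and a sample that is not late satisfies $D_j\le\tilde D_j$. Moreover, lateness depends only on the randomness of $\pi$ and on the real and simulated service times of earlier samples. The simulated service times are therefore i.i.d., and the simulation has the law of the system under $\pi$.

*Step 2: Comparing the information.* Let $\Gamma$ be the total service time of the initial samples. All of them are delivered by $t+\Gamma$. Call a slot *bad* if the real server is then serving an initial or late sample.

Suppose that $n\in[t,t+L)$ is not bad. Then $n\ge t+\Gamma$. Also, every copied sample $j$ with $\tilde D_j\le n$ has $D_j\le n$. Otherwise, the real server would be serving some $i\le j$ with $\tilde D_i\le n<D_i$, and this $i$ would be late.

Hence $\tilde A_n\subset[0,t)\cup A_n$, and $A_n$ contains $t,\ldots,t+k-1$. The Markov property gives

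$$\iota(n,\tilde A_n)\le\iota(n,[0,t)\cup A_n)=\iota(n,A_n).$$

A bad slot loses at most $H$. Lateness of $j$ is independent of $Y_j$, so the expected number of bad slots is at most $\mu(k+\mathbb E[J])$, where $J$ counts the late samples.

*Step 3: Counting the late samples.* We have

$$B_1-\tilde B_1\le\Gamma,\qquad B_j-\tilde B_j\le(D_{j-1}-\tilde D_{j-1})^+\quad(j\ge2).$$

Thus the late samples form an initial segment. Put $G_j=\sum_{i\le j}(Y_i-Y_i')$, a random walk independent of $\Gamma$. By induction, a late sample $j$ satisfies

$$0<B_j-\tilde B_j\le\Gamma+G_{j-1}.$$

Therefore $J\le\min\{\tau_\Gamma,L\}$, where $\tau_x=\min\{j:G_j\le-x\}$. By the strong Markov property, $\tau_x$ is at most a sum of $x$ copies of $\tau_1$. It follows that

$$\mathbb E[J]\le k\mu\,\mathbb E[\min\{\tau_1,L\}].$$

Let $G_j^*=\max_{0\le i\le j}G_i$. Reversing the increments gives $\Pr[\tau_1>j]=\Pr[G_j=G_j^*]$. On the latter event, the running maximum grows by $\nu$ in expectation at the next step. Summing over $j<L$ and using Doob's inequality,

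$$\nu\,\mathbb E[\min\{\tau_1,L\}]\le\mathbb E[G_L^*]\le2\sqrt{2L\sigma^2}\le3\sigma\sqrt L .$$

Combining this with Step 2 proves the lemma. ∎

Summing Lemma 4 over consecutive blocks gives

$$\bar I_{\rm opt}\le V_L+\frac{(\mu+3\mu^2\sigma/\nu)kH}{\sqrt L}.\tag{4}$$

### B. The Restart Policy

One cycle of $\pi_L$ follows a deterministic policy attaining $V_L$. Let $\kappa_n$ count the samples with $S_i\le n<B_i$. Stop sampling after the slot

$$\vartheta=\min\{n\ge0:n+\mu\kappa_n\ge L-1\}.$$

Let $\Lambda\ge\vartheta$ be the first time at which all samples taken have been delivered. The next cycle starts at $\max\{\Lambda,L\}$.

The quantity $n+\mu\kappa_n$ starts at zero and grows by at most $1+\mu$ per slot. Hence $L-1\le\vartheta+\mu\kappa_\vartheta\le L+\mu$. Write

$$\Lambda=\vartheta+\mu\kappa_\vartheta+Y^{\rm res}+\delta,$$

where $Y^{\rm res}\ge0$ is the residual service time at $\vartheta$, and $\delta$ is the centered sum of the service times of the waiting samples. Those services have not begun, so $\mathbb E|\delta|\le\sigma\sqrt L$. Also,

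$$\mathbb E[Y^{\rm res}]\le\mathbb E\big[\max_{i\le L}Y_i\big]\le\mu+\sigma\sqrt L .$$

By FIFO service, stopping does not change the delivered sets up to time $\Lambda$. It thus affects at most $(L-1-\Lambda)^+\le|\delta|$ of the first $L$ slots. Ignoring samples from earlier cycles can only lower $\iota$. The renewal reward theorem gives

$$\bar I(\pi_L)\ge\frac{LV_L-H\sigma\sqrt L}{L+2\mu+2\sigma\sqrt L}\ge V_L-\frac{(2\mu+3\sigma)H}{\sqrt L}.\tag{5}$$

The two bounds of Theorem 2 follow from (4) and (5).

For the algorithm, note that $kH\le k\log|\mathcal X|\le\log s$. A horizon $L=O(\epsilon^{-2}\log^2s)$ therefore gives error at most $\epsilon/2$. Compute each $\iota(n,A)$ within $\epsilon/2$ from the law of $(X_0,\ldots,X_{L-1})$, which has $|\mathcal X|^L$ entries. Then use backward induction over the $2^{O(L)}$ histories of decisions and deliveries. The total time is $2^{O(\epsilon^{-2}\log^3s)}$. ∎

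## VII. Proof of Theorem 3

We combine the two examples of Section III so that queueing is unprofitable, while waiting zero or one slot after a shortest service is equally good. A third component breaks this tie according to an automaton.

### A. Construction of the Source

Take an automaton from Section V-A with $\eta=1/4$. Encode a nonempty word $u$ by writing $00$, then $10$ for each $0$ and $110$ for each $1$ of $u$, and finally one more $0$. A codeword contains no three consecutive ones, and it contains $00$ exactly at its two ends. Define

$$\psi(w)=\begin{cases}P(u),&\text{if }w\text{ is the codeword of }u,\\ 1/2,&\text{if }w\text{ is not a codeword.}\end{cases}$$

Running the automaton together with a deterministic parser gives a new automaton, again denoted by $(Q,M_0,M_1,v_{\rm in})$, and weights $\omega(v)\in\{0,\frac12,1\}$ such that

$$\psi(w_1\cdots w_j)=\sum_v(M_{w_1}\cdots M_{w_j})(v_{\rm in},v)\,\omega(v).$$

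Put $c=1/(8|Q|)$. Take independent fair bits $K_n(v)$ for $v\in Q\cup\{\star\}$, and i.i.d. labels $\xi_n$ independent of them. Let $U_n^{(3)}=(\xi_n,b_n)$ as follows, where $u,v\in Q$ and $a\in\{0,1\}$.

| Label $\xi_n$ | Probability | Bit $b_n$ |
|---|---|---|
| open | $c$ | $K_n(v_{\rm in})$ |
| link $(u,a,v)$ | $cM_a(u,v)$ | $K_{n-d-a}(u)\oplus K_n(v)$ |
| link $(u,a,\star)$ | $c\sum_vM_a(u,v)\omega(v)$ | $K_{n-d-a}(u)\oplus K_n(\star)$ |
| test | $c$ | $K_{n-d}(\star)$ |
| blank | the remainder | $0$ |

The links have total probability at most $1/2$. The state of this component is $\Sigma_n=(\xi_n,K_{n-d-1},\ldots,K_n)$. Define the rational numbers

$$\alpha=\frac12\sum_{j\ge1}c^{j+2}(p+p')^j<1,\qquad\theta=3(\mu-p')-\alpha .$$

Since $\mu\ge d+p'$, we have $\theta\ge5$. Choose a positive integer $\lambda$ such that $\lambda\theta$ is an integer.

Mask each of $U^{(1)},U^{(2)},U^{(3)}$ with $k=2$. Let $X$ consist of $\lambda\theta$, $3\lambda$, and $\lambda$ independent copies of the three masked processes, respectively. Then $X$ is a stationary second-order source with a computable rational table.

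### B. The Information Carried by Each Sample

Let $q_i=\mathbf 1\{B_i>S_i\}$ and $T_i=S_i-S_{i-1}$, with $T_1=\infty$. For an unqueued sample $i$, let $J_i$ be the largest $j<i$ such that samples $i-j,\ldots,i$ are unqueued and $T_{i-j+1},\ldots,T_i\le d+1$. For $1\le j\le J_i$, define the binary word

$$w_{i,j}=(T_{i-j+1}-d,\ldots,T_i-d).$$

**Lemma 5.** *We have $\iota(n,A_n)=0$ unless $n=D_i$ for a sample with $q_i=0$ and $Y_i=d$. In that case,*

$$\iota(n,A_n)=\lambda\big(\theta+3\cdot\mathbf 1\{T_i=d+1\}+\rho_i\big),$$

*where $\rho_i$ is a function of $S_1,\ldots,S_i$ satisfying*

$$\rho_i\le\sum_{j=1}^{J_i}c^{j+2}\psi(w_{i,j})+\sum_{h<i}q_h2^{h-i}.\tag{6}$$

*Equality holds in (6) if no earlier sample is queued.*

*Proof.* Since $A_n\subset(-\infty,n-d]$, Lemma 1 applies. Apart from the fresh label, each nonconstant bit of the three unmasked symbols at time $n$ contains its own fair bit from time $n-d$ or $n$. The information is therefore zero unless $n-d\in A_n$. This happens exactly in the stated case, and then $A_n=\{S_1,\ldots,S_i\}$.

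Let $h<i$ be the last queued sample. If there is none, put $h=0$ and $S_0=-\infty$. We have $T_l\ge d$ for $h<l\le i$, and $S_{h+1}\ge S_h+d+1$. The second of two samples in adjacent slots is always queued. Hence

$$A_n^\circ\subset(-\infty,S_h],\qquad S_h\le S_i-d-1 .$$

The first component contributes one bit. For the second, a revealed state can contain $\zeta''_{S_i-d-1}$ only if $S_h=S_i-d-1$, and then that slot was sampled anyway. Its contribution is thus $\mathbf 1\{S_i-d-1\in A_n\}$. This equals $\mathbf 1\{T_i=d+1\}$, because $S_i-S_{i-2}\ge2d>d+1$ for $i\ge3$.

In the third component, only the test label contributes. Thus $\rho_i$ is $c$ times the information that the observations carry about $K_{S_i}(\star)$.

Define a *trace* that starts from this key. If its current key is $K_m(v)$, with $m\in A_n$ and $\xi_m=(u,a,v)$, it moves to $K_{m-d-a}(u)$. Otherwise it stops. Call the trace *open* if it stops at $K_m(v_{\rm in})$ with $m\in A_n$ and $\xi_m=\text{open}$. An open trace determines $K_{S_i}(\star)$.

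Let $E$ be the event that $h\ge1$ and the labels at $S_{h+1},\ldots,S_i$ are all links. It is empty if $h=0$, and otherwise has probability at most $2^{h-i}$. A step from $S_l$ with $l\ge h+2$ lands at a time at least $S_{l-1}-1>S_{l-2}$. Outside $E$, the trace therefore passes through consecutive samples and stays at times greater than $S_h$.

Suppose that $E$ fails and the trace is not open. Flip every key on the trace. We check that the observations are unchanged.

- Each link on the trace contains two flipped keys.
- The revealed states contain only keys from times at most $S_h$.
- A flipped key $K_m(v)$ with $v\in Q$ can occur only in $b_m$, $b_{m+d}$, and $b_{m+d+1}$. Only one of the last two is observed, namely the link on the trace. If $b_m$ is observed and contains this key, it is also a link on the trace, because the trace is not open.
- The key $K_{S_i}(\star)$ can occur only in the first link of the trace and in the unobserved bit $b_n$.

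Hence $K_{S_i}(\star)$ is conditionally uniform in this case.

Finally, an open trace outside $E$ has $j$ links for some $1\le j\le J_i$. For each such $j$, summing over the intermediate states gives probability $c^{j+1}\psi(w_{i,j})$. This proves (6) and the case of equality. ∎

### C. Completing the Reduction

Let $\mathcal N\le N$ count the samples with $B_i\le N-d$. The event $\{i\le\mathcal N\}$ and the variables $q_i,S_1,\ldots,S_i$ are jointly independent of $Y_i$. Lemma 5 gives

$$\sum_{n=1}^NI(X_n;\boldsymbol W_n)=\lambda p\,\mathbb E\sum_{i\le\mathcal N}(1-q_i)\big(\theta+3\cdot\mathbf 1\{T_i=d+1\}+\rho_i\big).\tag{7}$$

Let $Z_i=B_i-D_{i-1}$ be the idle time before sample $i$, and put $Y_0=q_0=0$. For $i\ge2$, if $q_i=q_{i-1}=Z_i=0$, then $T_i=Y_{i-1}$. Hence

$$(1-q_i)\mathbf 1\{T_i=d+1\}\le Z_i+q_{i-1}+\mathbf 1\{Y_{i-1}=d+1\}.\tag{8}$$

Let $J_i'$ be the largest $j<i$ with $Y_{i-j},\ldots,Y_{i-1}\le d+1$. An unqueued sample $l$ has $T_l\ge Y_{l-1}$, so $J_i\le J_i'$. Put

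$$F_i=\theta+3\cdot\mathbf 1\{Y_{i-1}=d+1\}+\frac12\sum_{j=1}^{J_i'}c^{j+2}.$$

The $F_i$ are bounded and depend only on the service times. By the ergodic theorem, their average tends almost surely to $\theta+3p'+\alpha=3\mu$. Thus

$$\frac1N\max_{l\le N}\Big|\sum_{i\le l}(F_i-3Y_i)\Big|\to0$$

almost surely, and also in mean by uniform integrability. It follows that

$$\mathbb E\sum_{i\le\mathcal N}(F_i+3Z_i)=3\,\mathbb E[D_{\mathcal N}]+o(N)\le3N+o(N),\tag{9}$$

where we used $D_{\mathcal N}\le N+\max_{i\le N}Y_i$ and $\mu<\infty$. Put $\beta=3\lambda p$.

Call a policy *tight* if $S_1=0$ and $T_i\in\{Y_{i-1},\max\{Y_{i-1},d+1\}\}$ for all $i\ge2$. A tight policy queues no sample. It attains equality in (6) and (8), and it satisfies $J_i=J_i'$ and $D_{\mathcal N}\ge N-d$. For such a policy, (7) and (9) give

$$\sum_{n=1}^NI(X_n;\boldsymbol W_n)=\beta N+\lambda p\,\mathbb E\sum_{i\le\mathcal N}\sum_{j=1}^{J_i}c^{j+2}\Big(\psi(w_{i,j})-\frac12\Big)+o(N).\tag{10}$$

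Policy (1) with $T=d+1$ is tight, and its words contain only ones. They are not codewords, so its value is exactly $\beta$.

*Case 1: $P^*\le1/4$.* Then $\psi\le1/2$ everywhere. For an arbitrary policy, substitute (6) and (8) into (7). A queued sample loses $\theta$, and it adds at most $3$ through (8) and at most $1$ through (6). The sum inside (7) is therefore at most

$$\sum_{i\le\mathcal N}(F_i+3Z_i)-(\theta-4)\sum_{i\le\mathcal N}q_i .$$

Since $\theta\ge5$, (9) gives $\bar I_{\rm opt}=\beta$. The threshold policy is optimal.

*Case 2: $P^*>3/4$.* Choose a codeword $w^*$ with $\psi(w^*)>1/2$, and let $\ell$ be its length. Regard $T_i-d$ as a letter, and divide the letters into blocks of length $\ell+3$. Use $T_i=Y_{i-1}$ when the letters so far in the block form a proper prefix of $w^*$ whose next letter is $0$. Otherwise, use $T_i=\max\{Y_{i-1},d+1\}$. This policy is tight.

Each block consists of a prefix of $w^*$ followed by at least three nonzero letters. Any codeword in the stream must therefore lie within one such prefix. A codeword starts and ends with $00$, and $w^*$ contains $00$ only at its ends. So the only codeword that can occur is $w^*$.

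All terms of the double sum in (10) are thus non-negative. Each block independently produces $w^*$ with probability at least $p^\ell$, and the blocks have finite mean duration. The expected double sum therefore grows linearly in $N$. Hence $\bar I_{\rm opt}>\beta$, and the threshold policy is not optimal.

An algorithm for either question in Theorem 3 would distinguish the two cases, contrary to Lemma 2. ∎

## VIII. Conclusion

The exact solution of Sun and Cyr has no general algorithmic extension from first-order to second-order Markov sources with single-value packets. For finite-order sources and computable finite-variance service distributions, approximation is possible exactly when the service time is not a constant greater than one.

The hard sources constructed here have zero transition probabilities, and their alphabets grow with the instance. We have not settled approximability for second-order sources when $Y_i\equiv2$, or exact decidability for random service times with $\Pr[Y_i=1]>0$.
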